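# The Trade-off between the Mean and the Variance of the Error in Stochastic Gradient Methods at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Chen and Peña bounded the variance of the objective error of an accelerated stochastic gradient method. Their bound does not vanish with the noise, and we determine how far this can be repaired. We consider an $L$-smooth convex function plus a weak known regularizer, on a ball of radius $D$ in sufficiently high dimension. An algorithm observes $N$ unbiased stochastic gradients with noise at most $\sigma$, and no function values.

Suppose $\sigma\le LDe^{-N}$ and $16LD^2/N^2\le\epsilon\le cLD^2/(N\ln N)$. Among all randomized algorithms with expected error at most $\epsilon$, the smallest worst-case variance of the error is $\sigma^2D^2\exp(\Theta(LD^2/(\epsilon N)))$. The method of Lin, Chen and Peña attains this value with new parameters. At the optimal expected error, we also determine the exponent up to a constant factor whenever $\sigma/(LD)$ is below a fixed negative power of $N$. The lower bounds concern the objective value itself, which can remain stable even when the iterates do not.

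## 1 Introduction

We study the convex composite optimization problem

$$\min_{x\in\mathbf X}\ \phi(x)\equiv f(x)+h(x),\qquad \mathbf X=\{x\in\mathbb R^n:\|x\|\le D\},\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. The convex regularizer $h$ is known, while the smooth convex function $f$ is accessible only through stochastic gradients. We write $\phi^*$ for the optimal value.

The expected error is well understood. With $N$ stochastic gradients of noise level $\sigma$, the optimal rate is $O(LD^2/N^2+\sigma D/\sqrt N)$ [8, 12]. To describe the outcome of a single run, Lin, Chen and Peña [9] also analyzed the *variance* of the error of their sparsity preserving algorithm SSG. Assume a fourth moment condition on the noise, and that the iterates stay within distance $O(D)$ of the optimum. In our setting, their Corollary 3 then gives

$$\mathbb V(\phi(\hat x)-\phi^*)=O\Big(\frac{L^2D^4}{N^4}+\frac{D^4+\sigma^4+\sigma^2D^2}{N}\Big)\tag{2}$$

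for the output $\hat x$. When $\sigma=0$ the left side is zero, but the right side is not. One would expect a finer analysis, or a better algorithm, to remove the terms that do not contain $\sigma$. We show that an algorithm with the optimal expected error cannot do so, even if the remaining terms are multiplied by any power of $N$.

The closest earlier work concerns the stability of the *iterates*. Attia and Koren [2] showed that Nesterov's method can amplify a perturbation exponentially, whereas gradient descent is stable [7]. Ahn et al. [1] proved lower bounds, polynomial in the parameters, on the distance between the outputs of two runs. Regularization restores stability at a logarithmic cost [3, 17], and for inexact gradients this cost grows with $\ln(1/\sigma)$. Polynomial trade-offs between speed and robustness are known for inexact oracles [6] and for the steady-state variance of momentum methods [10].

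Instability of the iterates does not imply a large variance of the error, because distant outputs can have the same objective value. An algorithm could even spend part of its error budget on steering all its runs to one level set. A lower bound on the variance has to exclude every such strategy. We are not aware of an earlier lower bound of this kind that is superpolynomial in $N$ relative to $\sigma^2D^2$.

We work under bounded noise, the strongest of the noise assumptions in [9].

**Definition 1.** *An* instance *is a pair $(f,G)$. The function $f$ is convex on $\mathbb R^n$, its gradient is $L$-Lipschitz, and $\|\nabla f(0)\|\le LD$. The oracle $G$ satisfies*

$$\mathbb EG(x,\xi)=\nabla f(x),\qquad \|G(x,\xi)-\nabla f(x)\|\le\sigma\qquad\text{for all }x,\xi.$$

*An* algorithm *adaptively chooses $N$ points of $\mathbb R^n$, observes $G$ at each with an independent $\xi$, and returns $\hat x\in\mathbf X$. It may be any measurable randomized procedure, and may know $L,D,\sigma,N$ and $h$. It is* $\epsilon$-accurate *if $\mathbb E\phi(\hat x)-\phi^*\le\epsilon$ on every instance. We set*

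$$V^*(\epsilon)=\inf_{\epsilon\text{-accurate algorithms}}\ \ \sup_{(f,G)}\ \mathbb V(\phi(\hat x)-\phi^*).$$

Throughout, we assume that $h$ is $(\epsilon/D)$-Lipschitz on $\mathbf X$. This covers $h=0$, as well as lasso and elastic net penalties with small weights. Some restriction is necessary, since a large $l_1$ penalty makes $0$ optimal for every instance. We also assume $N\ge2$ and $0<\sigma<LD$, and put

$$\ell=\min\{N,\ \ln(LD/\sigma)\}.$$

Our lower bounds hold in dimension $n\ge(LD/\sigma)^4$. If $\sigma\le LDe^{-N}$ and $16LD^2/N^2\le\epsilon\le cLD^2/(N\ln N)$, we prove that

$$V^*(\epsilon)=\sigma^2D^2\exp\Big(\Theta\Big(\frac{LD^2}{\epsilon N}\Big)\Big)$$

(see Corollary 1 in Section 5). For $\epsilon=aLD^2/N^2$ with $a\ge16$ fixed, we prove that $V^*(\epsilon)=\sigma^2D^2e^{\Theta(\ell)}$ once $\ell$ exceeds a constant multiple of $\ln N$ (see Corollary 2). The second result already applies to polynomially small noise in polynomial dimension. In both cases the large fluctuations occur with constant probability (see Theorem 2 in Section 4).

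The main step is to construct a convex function that contains two copies of the same quadratic. The copies show the same gradients, up to a rotation and an error below the noise level. However, every nearly optimal point that an algorithm can reach has a higher value in the second copy. If the error were concentrated, the rotation would therefore lower the typical error on the quadratic. This is impossible on average over a uniformly random orientation.

Section 2 proves the upper bound, and Section 3 constructs the hard instances. Section 4 shows that the error cannot be concentrated. Section 5 derives the bounds on $V^*(\epsilon)$. Technical proofs are collected in the Appendix.

## 2 Upper bound on the variance of the error

We use Algorithm SSG of [9] with strong convexity parameter zero and

$$\alpha_k=\frac2{k+3},\qquad L_k=2L,\qquad \gamma_0=\frac{2L}\theta,\qquad 0<\theta\le\frac14 .$$

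Its recursion $\gamma_{k+1}=(1-\alpha_k)\gamma_k$ gives $\gamma_{k+1}=2\gamma_0/((k+2)(k+3))$, so its requirement $2L_k\alpha_k^2\le\gamma_{k+1}$ holds. The algorithm takes the following form.

**Algorithm 1** (SSG with parameter $\theta$)

**Initialization:** $x_0=v_0=0$.

**Iterate** for $k=0,\dots,N-1$:

1. $y_k=\alpha_kv_k+(1-\alpha_k)x_k$
2. $x_{k+1}=\arg\min_{x\in\mathbf X}\{\langle G(y_k,\xi_k),x\rangle+L\|x-y_k\|^2+h(x)\}$
3. $v_{k+1}=v_k-\theta(k+2)(y_k-x_{k+1})$

**Output:** $x_N$.

**Theorem 1.** *Suppose $\sigma\le LDN^{-3/2}$ and $16LD^2/N^2\le\epsilon\le LD^2$. Algorithm 1 with $\theta=4LD^2/(\epsilon N^2)$ is $\epsilon$-accurate. If $\bar x_N$ is its output with exact gradients, then every run satisfies*

$$|\phi(x_N)-\phi(\bar x_N)|\le2N\sigma D\exp\Big(\frac{16LD^2}{\epsilon N}\Big).$$

*Proof.* Let $\lambda_k=\prod_{i=0}^{k-1}(1-\alpha_i)=2/((k+1)(k+2))$, and let $x^*$ solve (1). Theorem 1 of [9] states that

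$$\mathbb E\phi(x_N)-\phi^*\le\lambda_N\Big[\phi(0)-\phi^*+\frac{\gamma_0}2\|x^*\|^2\Big]+\lambda_N\sum_{i=0}^{N-1}\frac{\sigma^2}{2(L_i-L)\lambda_{i+1}}.$$

Since $\phi(0)-\phi^*\le2LD^2$, the right side is at most $3LD^2/(\theta N^2)+N\sigma^2/(2L)\le\epsilon$.

For the second claim, put $q_k=v_k-\theta(k+1)x_k$. Step 3 becomes $q_{k+1}=v_k-\theta(k+2)y_k$, which does not involve $x_{k+1}$. Using $\alpha_k(k+1)=2(1-\alpha_k)$, we obtain

$$y_k=\alpha_kq_k+(1+2\theta)(1-\alpha_k)x_k,$$

$$q_{k+1}=\big(1-\theta(k+2)\alpha_k\big)q_k+\theta(1-\alpha_k)\big(1-2\theta(k+2)\big)x_k.$$

Mark the noiseless run by bars, and let

$$s_k=\max\Big\{\|x_k-\bar x_k\|,\ \frac{\|q_k-\bar q_k\|}{1+\theta(k+1)}\Big\}.$$

The first identity gives $\|y_k-\bar y_k\|\le(1+4\theta)s_k$. The second gives

$$\|q_{k+1}-\bar q_{k+1}\|\le\big(1+\theta(k+2)+2\theta^2(k+1)\big)s_k\le(1+2\theta)\big(1+\theta(k+2)\big)s_k.$$

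The proximal map and the map $y\mapsto y-\nabla f(y)/(2L)$ are nonexpansive, so $\|x_{k+1}-\bar x_{k+1}\|\le\|y_k-\bar y_k\|+\sigma/(2L)$. Hence $s_{k+1}\le(1+4\theta)s_k+\sigma/(2L)$, and $s_N\le N\sigma e^{4\theta N}/(2L)$. The claim follows because $\phi$ is $3LD$-Lipschitz on $\mathbf X$. □

## 3 Construction of the hard instances

From now on, $C$ denotes an absolute constant that may change between occurrences, and $O(\delta)$ denotes a number or vector of norm at most $C\delta$. Let $\mathcal F$ be the class of convex functions whose gradient is $13$-Lipschitz and has norm at most $1$ at the origin.

The construction depends on an integer $K$ with $2\le K\le N/2$ and on numbers $\delta,\beta\in(0,1]$. We put

$$d=N+1,\qquad\mu=\frac1{8N^2},\qquad\eta=\frac1{100d^2},\qquad\zeta=\frac{\mu\eta^2}{100},\qquad\nu=\frac{\beta K}{2d}.$$

We start from Nesterov's tridiagonal quadratic [13]. Let $B$ be the $d\times d$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Define

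$$A=(1+\mu)I-B,\qquad b=\frac{e_1}{2\sqrt K},\qquad F(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle,\qquad F^*=\min_{\|x\|\le1}F(x).$$

In this section, subscripts on $x$ and $z$ denote coordinates.

**Lemma 1.** *If $\|x\|\le1$ and $F(x)\le F^*+1/(32K^2)$, then $x_j^2\ge1/(96^2K^4d)$ for some $j\ge K$.*

*Proof.* Omit the term $\frac\mu2\|x\|^2$ from $F$. The minimum over the first $k$ coordinates is then $-(1-\frac1{k+1})/(4K)$, attained at $x_j=(1-\frac j{k+1})/\sqrt K$. For $k=2K-1$ this point lies in the unit ball. Comparing with $k=K-1$, every point supported on $j<K$ has

$$F-F^*\ge\frac1{8K^2}-\frac\mu2\ge\frac1{16K^2}.$$

Since $F$ is $3$-Lipschitz on the unit ball, the part of $x$ in the coordinates $j\ge K$ has norm at least $1/(96K^2)$. □

The second copy of $F$ will be tilted into $2d$ additional coordinates. Let $S$ be the cyclic shift on $\mathbb R^{2d}$, and let

$$M=\frac{1+\beta}2S+\frac{1-\beta}2S^{\top},\qquad T=(1+\mu)I-M.$$

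Let $P_j$ be the Chebyshev polynomials of the second kind, given by $P_{-1}=0$, $P_0=1$ and $P_{j+1}(t)=2tP_j(t)-P_{j-1}(t)$. Define the linear map $W:\mathbb R^d\to\mathbb R^{2d}$ by

$$We_j=\delta P_{j-1}(M)e_1.$$

The next lemma shows that this tilt has size $\delta$ at the first coordinate and grows exponentially along the chain. It rests on classical estimates for polynomials on Bernstein ellipses. Related uses of Chebyshev expansions are surveyed in [14].

**Lemma 2.** *We have $WAx=TWx$ whenever $x_d=0$. Moreover, $\|We_1\|=\delta$, $\|W\|\le\delta d^2e^{\beta d}$, and*

$$|z_j|\le\frac{4d}\delta\,e^{d\nu^2/\beta-\nu j}\,\|Wz\|\qquad\text{for all }z\in\mathbb R^d\text{ and all }j.\tag{3}$$

*Proof.* See the Appendix. □

The tilt separates the two copies, but it changes objective values only to second order. To obtain a first-order change, we add a rotation within $\mathbb R^d$. Define

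$$w_j=\frac{\zeta\delta}{20d^2}\,e^{\nu j-d\nu^2/\beta},\qquad(\Omega x)_j=w_jx_{j+1}-w_{j-1}x_{j-1},\qquad H=\Omega A-A\Omega,$$

where $x_j=0$ for $j\notin\{1,\dots,d\}$. Thus $\Omega$ is antisymmetric and $H$ is symmetric.

The form $\langle Ax,\Omega x\rangle$ has trace zero, so it cannot be positive everywhere. It is positive on the hyperplane $x_d=0$, which an algorithm with $N$ queries will be unable to leave. This is a discrete positive commutator estimate in the spirit of Mourre [11].

**Lemma 3.** *We have $\|\Omega z\|\le\zeta\|Wz\|$ and $\|Hz\|\le\zeta\|Wz\|$ for all $z$. If $x$ satisfies the assumptions of Lemma 1 and $x_d=0$, then*

$$\langle Ax,\Omega x\rangle\ge\Gamma:=\delta\beta N^{-C_0}\exp\Big(\frac{\beta K^2}{4d}\Big),\tag{4}$$

*where $C_0$ is an absolute constant.*

*Proof.* We have $\|\Omega e_j\|\le2w_j$. Since $H=B\Omega-\Omega B$, also $\|He_j\|\le2w_j+w_{j-1}+w_{j+1}\le5w_j$. By (3), $5\sum_jw_j|z_j|\le\zeta\|Wz\|$, which proves the first claim.

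Let $x_d=0$ and $a_j=(w_j-w_{j-1})^{1/2}x_j$. The differences $w_j-w_{j-1}$ form a geometric sequence, so $(w_j-w_{j-1})x_{j-1}x_{j+1}=a_{j-1}a_{j+1}$. Because $x_d=0$, the following sums may be taken over all $j\ge1$:

$$\begin{aligned}
\langle Ax,\Omega x\rangle&=\frac12\sum_{j}(x_{j-1}+x_{j+1})(w_{j-1}x_{j-1}-w_jx_{j+1})\\
&=\frac12\Big(w_0x_1^2+\sum_ja_j^2-\sum_ja_ja_{j+2}\Big)\ \ge\ \frac14\sum_j(a_j-a_{j+2})^2.
\end{aligned}$$

Each $a_j$ is a sum of at most $d$ of these differences. Hence, for every $j$,

$$\langle Ax,\Omega x\rangle\ge\frac{a_j^2}{4d}\ge\frac{\nu w_jx_j^2}{8d}.$$

Take the index $j\ge K$ from Lemma 1. Then (4) follows from $\nu\ge\beta/d$ and $\nu K-d\nu^2/\beta=\beta K^2/(4d)$. □

We combine the two motions into one orthogonal matrix on $\mathbb R^d\times\mathbb R^{2d}$:

$$R=\exp(E),\qquad E=\begin{pmatrix}\Omega&-W^{\top}\\W&0\end{pmatrix}.$$

The next proposition places both copies of $F$ inside a single convex function.

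**Proposition 1.** *Suppose $\|W\|^2\le\delta\le\zeta^2$. There is a random set $Z\subset\mathbb R^d$ with $\mathrm{Prob}[x\notin Z]\le1/(100d)$ for each fixed $x$, such that for every realization of $Z$ some $g\in\mathcal F$ on $\mathbb R^{3d}$ has the following properties. For all $x\in\mathbb R^d$,*

$$\nabla g(x,0)=(\nabla F(x),0),\qquad g(x,0)=F(x).\tag{5}$$

*For all $x\in Z$ with $\|x\|\le2$ and $x_d=0$,*

$$\begin{aligned}
\nabla g(R(x,0))&=R(\nabla F(x),0)+O(\delta),\\
g(R(x,0))&=F(x)+\langle Ax,\Omega x\rangle+O(\delta).
\end{aligned}\tag{6}$$

*Proof.* See the Appendix. □

The two lines of (6) are compatible because the extra value is accumulated across the thin complement of $Z$. An algorithm that observes only gradients is unlikely to meet this set.

## 4 Probability of a large fluctuation

We call an algorithm *$\rho$-concentrated* if, on every instance, some closed interval of length $\rho$ contains $\phi(\hat x)$ with probability greater than $0.99$. In this section we bound $\rho$ from below.

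By rescaling $x$ and $\phi$, we may take $D=1$ and $L=500$. The following lemma, a convex variant of the soft projection in [5], lets us assume that the queries are bounded.

**Lemma 4.** *Let $f\in\mathcal F$ and let $(f,G)$ be an instance. There is an instance $(\hat f,\hat G)$ with $\hat f=f$ on $\mathbf X$. Each call to $\hat G$ can be simulated, by a rule independent of $(f,G)$, with one call to $G$ at a point of norm at most $2$.*

*Proof.* See the Appendix. □

In the next two lemmas, we therefore consider an algorithm whose queries have norm at most $2$, and which is $\epsilon$-accurate and $\rho$-concentrated on all instances with $f\in\mathcal F$. Let $m(f)$ be the lower median of $\phi(\hat x)$ when the algorithm receives exact gradients of $f$. We first show that concentration under unbiased noise forces insensitivity to a small bias.

**Lemma 5.** *Let $f\in\mathcal F$ and let $\mathcal O:\mathbb R^n\to\mathbb R^n$ be measurable. Run the algorithm with the answers $\mathcal O(y)$. Let $\mathcal E$ be the event that $\|\mathcal O(y)-\nabla f(y)\|\le\sigma/N$ at all $N$ queries. Then each of the events*

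$$\mathcal E\cap\{|\phi(\hat x)-m(f)|>(N+2)\rho\},\qquad\mathcal E\cap\{\phi(\hat x)-\phi^*>100\epsilon\}$$

*has probability at most $0.03$.*

*Proof.* Let $\Delta(y)=\mathcal O(y)-\nabla f(y)$ when this vector has norm at most $\sigma/N$, and let $\Delta(y)=0$ otherwise. On $\mathcal E$, the run coincides with the run that uses $\nabla f+\Delta$.

Let $\xi=(\xi',\xi'')$ be uniform on $\{1,\dots,N+1\}^2$. Put $s(\xi'')=1$ for $\xi''\le N$, and $s(N+1)=-N$. For $i=0,\dots,N+1$, the oracle

$$G_i(y,\xi)=\nabla f(y)+\mathbf 1[\xi'\le i]\,s(\xi'')\,\Delta(y)$$

satisfies Definition 1. Let $I_i$ be a corresponding interval of length $\rho$.

With shared randomness, the runs with $G_i$ and $G_{i+1}$ coincide with probability at least $(1-\frac1{N+1})^N\ge1/e$. Hence $I_i$ and $I_{i+1}$ intersect. Since $m(f)\in I_0$, every point of $I_{N+1}$ is within $(N+2)\rho$ of $m(f)$.

Under $G_{N+1}$, the events $\{\phi(\hat x)\notin I_{N+1}\}$ and $\{\phi(\hat x)-\phi^*>100\epsilon\}$ each have probability at most $0.01$. Now condition on $\xi''\le N$ in all calls, which has probability at least $1/e$. The conditioned run is the run with $\nabla f+\Delta$, and both probabilities are at most $0.01e<0.03$. □

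We next hide the coordinates by a random rotation, as in [5, 16]. Let $U$ be an $n\times3d$ matrix with orthonormal columns $u_1,\dots,u_{3d}$. Let $x_U(y)\in\mathbb R^d$ have coordinates $\langle u_j,y\rangle$, with those of absolute value at most $\delta/d$ replaced by zero. Define

$$F_U(y)=F(\langle u_1,y\rangle,\dots,\langle u_d,y\rangle),\qquad\mathcal O_U(y)=U\big(\nabla F(x_U(y)),0\big).$$

Then $F_U\in\mathcal F$. We call $y$ *regular for $U$* if $|\langle u_j,y\rangle|\le\delta/d$ for all $j\ge d$. In that case $x=x_U(y)$ satisfies

$$x_d=0,\qquad\|x\|\le\|y\|,\qquad\|U^{\top}y-(x,0)\|\le\delta.\tag{7}$$

We call $U$ *good* if, in the run with $\mathcal O_U$, all queries and the output are regular for $U$ with probability at least $0.99$.

**Lemma 6.** *If $n\ge d+1200d^4/\delta^3$, a uniformly distributed $U$ is good with probability at least $1-\delta$.*

*Proof.* See the Appendix. □

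We now state the main theorem, in the original scaling.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose $n\ge(LD/\sigma)^4$, $h$ is $(\epsilon/D)$-Lipschitz on $\mathbf X$, and*

$$\frac{LD^2}{N^2}\le\epsilon\le\frac{c\,\ell\,LD^2}{N^2\ln N}.\tag{8}$$

*Then for every $\epsilon$-accurate algorithm there is an instance on which $\mathrm{Prob}[\phi(\hat x)-\phi^*\in I]\le0.99$ for every interval $I$ of length*

$$\rho=\sigma D\exp\Big(\frac{c\,\ell\,LD^2}{\epsilon N^2}\Big).$$

*Proof.* Suppose that an $\epsilon$-accurate algorithm is $\rho$-concentrated. We take $D=1$ and $L=500$, and apply Lemma 4.

*Choice of parameters.* Let $\Lambda=\ell L/(\epsilon N^2)$. By (8),

$$N\ge\ell\ge\Lambda\ge\frac{\ln N}c.$$

Thus $\sigma/L\le N^{-1/c}$, and $N$ is large when $c$ is small. Put

$$K=\big\lfloor(4000\epsilon)^{-1/2}\big\rfloor,\qquad\beta=\frac\ell{4d},\qquad\delta=\frac\sigma{C_1N}.$$

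Here $C_1\ge500$ is an absolute constant, large enough that every $O(\delta)$ gradient error below is at most $\sigma/N$.

Since $\delta\le e^{-\ell}$, Lemma 2 gives $\|W\|\le d^2\delta^{3/4}$. For $c$ small enough we therefore have $\|W\|^2\le\delta\le\zeta^2$. We also have $2\le K\le N/2$ and the dimension condition of Lemma 6. Finally $K^2\ge1/(16000\epsilon)$, so (4) gives

$$\Gamma\ge\delta N^{-C}e^{c_1\Lambda}\tag{9}$$

for an absolute constant $c_1>0$.

*Choice of the function.* Fix $U$ such that both $U$ and $UR$ are good. The run with $\mathcal O_{UR}$ produces $d$ points $y$, counting the output, and it does not depend on $Z$. By a union bound and Fubini's theorem, we can fix a realization of $Z$ that contains all $d$ vectors $x_{UR}(y)$ with probability at least $0.99$. Take the corresponding $g$ from Proposition 1, and let $f(y)=g(U^{\top}y)$. Then $f\in\mathcal F$.

*The first copy.* Run the algorithm with $\mathcal O_U$. With probability at least $0.99$, all points are regular for $U$. In that case (5) and (7) show that every answer is within $O(\delta)$ of both $\nabla F_U$ and $\nabla f$, and that $f(\hat x)=F_U(\hat x)+O(\delta)$.

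Apply Lemma 5 to this one run twice, for $F_U$ and for $f$. With positive probability, $F_U(\hat x)+h(\hat x)$ and $f(\hat x)+h(\hat x)$ are moreover within $(N+2)\rho$ of $m(F_U)$ and $m(f)$ respectively. The term $h(\hat x)$ cancels, and we obtain

$$|m(f)-m(F_U)|\le C(N\rho+\delta).\tag{10}$$

*The second copy.* Run the algorithm with $\mathcal O_{UR}$. With probability at least $0.98$, every point $y$ is regular for $UR$ and $x=x_{UR}(y)$ lies in $Z$. Then $U^{\top}y=R(x,0)+O(\delta)$ by (7). By (6), every answer is within $O(\delta)$ of both $\nabla F_{UR}$ and $\nabla f$. At the output, with $x=x_{UR}(\hat x)$,

$$f(\hat x)=F_{UR}(\hat x)+\langle Ax,\Omega x\rangle+O(\delta).$$

Exclude both events of Lemma 5 for $F_{UR}$, and the first event for $f$. An event of probability at least $0.89$ remains. Since $h$ varies by at most $2\epsilon$ on $\mathbf X$, on this event

$$F(x)\le F^*+102\epsilon+C\delta\le F^*+\frac1{32K^2}.$$

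Lemma 3 gives $\langle Ax,\Omega x\rangle\ge\Gamma$, and hence

$$m(f)-m(F_{UR})\ge\Gamma-C(N\rho+\delta).\tag{11}$$

*Averaging.* By (10) and (11), whenever $U$ and $UR$ are good,

$$m(F_U)-m(F_{UR})\ge\Gamma-C(N\rho+\delta).\tag{12}$$

Let $U$ be uniformly distributed. Then $UR$ has the same distribution, so the left side of (12) has mean zero. It is always at least $-7$, because $|F_U|\le3$ on $\mathbf X$. By Lemma 6, (12) holds with probability at least $1-2\delta$. It follows that $\Gamma\le C(N\rho+\delta)$.

Since $\rho=C_1N\delta e^{c\Lambda}$, inequality (9) now gives $e^{(c_1-c)\Lambda}\le N^C$. This contradicts $\Lambda\ge(\ln N)/c$ when $c$ is small enough. □

## 5 The optimal variance of the error

We take the constant $c$ of Theorem 2 to be at most $10^{-3}$. The first corollary describes the trade-off for exponentially small noise.

**Corollary 1.** *Suppose $\sigma\le LDe^{-N}$, $n\ge(LD/\sigma)^4$ and $16LD^2/N^2\le\epsilon\le cLD^2/(N\ln N)$. Then*

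$$\sigma^2D^2\exp\Big(\frac{cLD^2}{\epsilon N}\Big)\le V^*(\epsilon)\le\sigma^2D^2\exp\Big(\frac{33LD^2}{\epsilon N}\Big).$$

*Proof.* Apply Theorem 2 to the interval centered at the mean of the error. This gives a variance of at least $\rho^2/400$. Condition (8) implies $\rho/(\sigma D)\ge N\ge400$. Thus, under the assumptions of Theorem 2,

$$V^*(\epsilon)\ge\sigma^2D^2\exp\Big(\frac{c\,\ell\,LD^2}{\epsilon N^2}\Big).\tag{13}$$

Here $\ell=N$, which proves the lower bound. The upper bound follows from Theorem 1 and $4N^2\le\exp(LD^2/(\epsilon N))$. □

In this regime, improving the rate $LD^2/N$ of gradient descent by a factor $s$ costs a factor $e^{\Theta(s)}$ in the variance. At the optimal rate, we also obtain the order of the exponent for much larger noise.

**Corollary 2.** *Let $\epsilon=aLD^2/N^2$ with $a\ge16$. If $\ell\ge(a/c)\ln N$ and $n\ge(LD/\sigma)^4$, then*

$$\sigma^2D^2e^{c\ell/a}\le V^*(\epsilon)\le\sigma^2D^2e^{3\ell}.$$

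*Proof.* The lower bound is (13). For the upper bound we use Algorithm 1. If $\ell=N$, Theorem 1 bounds its variance by $4N^2\sigma^2D^2e^{2N}\le\sigma^2D^2e^{3N}$. Otherwise $\ell=\ln(LD/\sigma)$. The error lies in $[0,6LD^2]$ and has mean at most $\epsilon$, so its variance is at most $6LD^2\epsilon\le L^2D^4=\sigma^2D^2e^{2\ell}$. □

We can now return to (2). Let $h=0$, and consider a method with expected error $O(LD^2/N^2+\sigma D/\sqrt N)$. For $\sigma\le LDN^{-3/2}$, it is $aLD^2/N^2$-accurate with a fixed $a\ge16$. Suppose that it has a dimension-free variance bound

$$\mathbb V(\phi(\hat x)-\phi^*)\le V_0+N^p\sigma^2D^2,$$

where $p\ge0$ is fixed and $V_0$ does not depend on $\sigma$. Apply Corollary 2 with $\sigma=LDN^{-q}$ and $q=a(p+1)/c$. For all large $N$ it gives $V_0\ge L^2D^4N^{-2q}$. A noise-free term is therefore unavoidable, and it cannot decay faster than polynomially in $N$.

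## 6 Conclusions

For exponentially small noise in high dimension, we determined the trade-off between the mean and the variance of the objective error, up to a constant in the exponent. It is attained by the algorithm of [9] with a suitable choice of parameters. At the optimal expected error, the lower bound remains tight in the same sense for polynomially small noise.

Three questions remain open. Our bounds do not match when $\ell\ll N$ and $\epsilon\gg LD^2/N^2$. The proof uses the absence of function values, and we do not know whether observing them would help. Finally, our noise depends on the query point, as [9] permits, and we do not know whether the lower bound holds for additive noise with a fixed known distribution.

## A Appendix

### A.1 Proof of Lemma 2

*Proof.* The Chebyshev recurrence gives $WBe_j=MWe_j$ for $j<d$, which is the first claim. Clearly $\|We_1\|=\delta$.

Given $z$, let $p=\sum_jz_jP_{j-1}$ and $J(t)=\frac{1+\beta}2t+\frac{1-\beta}2t^{-1}$. Write $p(J(t))=\sum_{|k|<d}a_kt^k$. Then $Wz=\delta\sum_ka_kS^ke_1$, and the vectors $S^ke_1$ with $|k|<d$ are orthonormal. Hence

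$$\frac{\|Wz\|^2}{\delta^2}=\sum_ka_k^2=\frac1{2\pi}\int_0^{2\pi}|p(J(e^{i\vartheta}))|^2\,d\vartheta.\tag{14}$$

For $r>0$, let $\mathcal B_r$ be the filled ellipse bounded by the curve $\vartheta\mapsto\cos(\vartheta+ir)$. Its semi-axes are $\cosh r$ and $\sinh r$. The map $J$ sends the circle $|t|=e^s$ onto the ellipse with semi-axes $\cosh s+\beta\sinh s$ and $\sinh s+\beta\cosh s$.

For $s=0$ this ellipse lies in $\mathcal B_\beta$. The identity $P_{j-1}(\cos\omega)=\sum_{k=0}^{j-1}e^{i(j-1-2k)\omega}$ shows that $|P_{j-1}|\le de^{\beta d}$ on $\mathcal B_\beta$. By (14), $\|We_j\|\le\delta de^{\beta d}$, which gives the bound on $\|W\|$.

For $s=\nu^2/\beta$, the semi-axes are at least $1+\nu^2\ge\cosh\nu$ and $\beta\ge\sinh\nu$, so the ellipse encloses $\mathcal B_\nu$. The maximum principle, the Cauchy–Schwarz inequality and (14) give

$$\max_{\mathcal B_\nu}|p|\le\sqrt{2d}\,e^{d\nu^2/\beta}\,\|Wz\|/\delta.$$

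Finally, $p(\cos\omega)\sin\omega=\sum_jz_j\sin(j\omega)$. On the line $\omega=\vartheta+i\nu$, the Fourier coefficient of $e^{-ij\vartheta}$ has modulus $|z_j|e^{\nu j}/2$. This is at most $\cosh\nu\cdot\max_{\mathcal B_\nu}|p|$. Since $\nu\le1/2$, (3) follows. □

### A.2 Proof of Proposition 1

We use the following interpolation theorem ([15] for finite sets, [4] for arbitrary sets). Suppose values $v(p)$ and vectors $\gamma(p)$ are given on a subset of a Euclidean space, and that

$$v(p')-v(p)-\langle\gamma(p),p'-p\rangle\ge\frac1{2L_0}\|\gamma(p')-\gamma(p)\|^2\tag{15}$$

for all $p,p'$ in that subset. Then some convex function on the whole space, with $L_0$-Lipschitz gradient, has these values and gradients.

*Proof.* *Step 1: rounding a square.* Let $s$ be uniform on $[0,1)$ and let $\tau\in(0,1]$. For $t\ne0$, write $\tau^{-1}\ln t^2+s=k+a$ with $k\in\mathbb Z$ and $a\in[0,1)$. Define $\kappa_\tau(t)=e^{\tau(k-s)}=t^2e^{-\tau a}$, and let $\kappa_\tau(0)=0$. Then

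$$0\le t^2-\kappa_\tau(t)\le\tau t^2.\tag{16}$$

Call $t$ *admissible for $\tau$* if $t=0$ or $a\ge\eta$. A fixed $t$ is admissible with probability at least $1-\eta$. We claim that admissible $t,t'$ satisfy

$$|\kappa_\tau(t)-\kappa_\tau(t')|\le\frac{24}{\eta^2\tau}(t-t')^2.\tag{17}$$

Assume that $|t'|\le|t|$ and that the left side is nonzero. Then $t'^2<\kappa_\tau(t)\le t^2e^{-\eta\tau}$, so $r:=1-t'^2/t^2\ge\eta\tau/2$. By (16), the left side is at most $t^2(r+\tau)\le6t^2r^2/(\eta^2\tau)$. Since $|t-t'|\ge r|t|/2$, (17) follows.

*Step 2: rounding the form $H$.* Let $c_i$ be the nonzero eigenvalues of $H$, with orthonormal eigenvectors $o_i$. Let $\tau_i=|c_i|/\zeta$. By Lemma 3, $\tau_i\le\|W\|\le1$.

Let $Z_0$ be the set of $z$ such that every $\langle o_i,z\rangle$ is admissible for $\tau_i$, and let $Z=\{x:x+\Omega x\in Z_0\}$. Then $\mathrm{Prob}[x\notin Z]\le d\eta=1/(100d)$. Define

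$$\chi(z)=\frac12\sum_ic_i\,\kappa_{\tau_i}(\langle o_i,z\rangle),\qquad\psi(z)=\frac12\langle z,Hz\rangle-\chi(z).$$

By (16), (17) and Lemma 3, all $z,z'\in Z_0$ satisfy

$$|\psi(z)|\le\frac{\|Hz\|^2}{2\zeta}\le\frac\zeta2\|Wz\|^2,\qquad|\chi(z)-\chi(z')|\le\frac{12\zeta}{\eta^2}\|z-z'\|^2.\tag{18}$$

*Step 3: interpolation.* Let $Q(z,u)=\frac12\langle z,Az\rangle+\frac12\langle u,Tu\rangle$ and $T_a=(T-T^{\top})/2$, so that $\|T_a\|\le1$. Since $\|M\|\le1$, we have $\langle u,Tu\rangle\ge\mu\|u\|^2$. Expanding $\|Tu-(1+\mu)u\|^2\le\|u\|^2$ gives $\|Tu\|^2\le3\langle u,Tu\rangle$. The same two inequalities hold for $A$. Thus

$$Q(p)\ge\frac\mu2\|p\|^2,\qquad\|(Az,Tu)\|^2\le6Q(z,u).\tag{19}$$

At each point $p=(z,0)$, prescribe $v(p)=Q(p)$ and $\gamma(p)=\nabla Q(p)$. At each point $p=(z,Wz)$ with $z\in Z_0$, prescribe

$$v(p)=Q(p)+\psi(z),\qquad\gamma(p)=\nabla Q(p)+\big(Hz-W^{\top}T_aWz,\ T_aWz\big).$$

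The map $W$ is injective by (3), so the two sets meet only at the origin, where the prescriptions agree. Since $\|W\|\le\zeta$,

$$\|Hz-W^{\top}T_aWz\|\le2\zeta\|Wz\|\qquad\text{for all }z.\tag{20}$$

For $p=(z,u)$ and $p'=(z',u')$, write the left side of (15) as $Q(p'-p)+r$. There are four cases.

- If both points are of the first kind, then $r=0$.
- If only $p'$ is of the second kind, then $r=\psi(z')$.
- If only $p$ is of the second kind, then $r=-\psi(z)-\langle Hz-W^{\top}T_aWz,\ z'-z\rangle$, because $\langle T_aWz,Wz\rangle=0$.
- If both are of the second kind, the terms with $T_a$ cancel, and $r=\frac12\langle z'-z,H(z'-z)\rangle-\chi(z')+\chi(z)$.

In the two mixed cases, $\|u-u'\|$ equals $\|Wz'\|$ and $\|Wz\|$ respectively. By (18)–(20), in every case

$$|r|\le\frac{13\zeta}{\eta^2}\|p'-p\|^2\le\frac\mu4\|p'-p\|^2\le\frac12Q(p'-p).$$

By (20), $\gamma(p')-\gamma(p)$ differs from $(A(z'-z),T(u'-u))$ by at most $2\zeta\|u'-u\|$. Therefore

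$$\|\gamma(p')-\gamma(p)\|^2\le12Q(p'-p)+8\zeta^2\|p'-p\|^2\le13Q(p'-p).$$

So (15) holds with $L_0=13$. Let $g_0$ be an interpolating function, and let $g(z,u)=g_0(z,u)-\langle b,z\rangle$. Then $g\in\mathcal F$ and (5) holds.

*Step 4: the rotated copy.* Lemma 3 and $\|W\|^2\le\delta$ show that $W$, $\Omega$, $H$ and $E$ have norm at most $2\sqrt\delta$. In particular $\|R-I-E\|\le2\delta$. Also $\|Wb\|\le\delta$ and $\|\Omega b\|\le\delta$, so $R(b,0)=(b,0)+O(\delta)$.

Let $x\in Z$ with $\|x\|\le2$ and $x_d=0$, and put $z=x+\Omega x\in Z_0$. Then $R(x,0)=(z,Wz)+O(\delta)$. Using $A\Omega+H=\Omega A$ and $TWx=WAx$, we get

$$\begin{aligned}
\nabla g_0(z,Wz)&=(Az+Hz,\ TWz)+O(\delta)\\
&=(Ax+\Omega Ax,\ WAx)+O(\delta)=R(Ax,0)+O(\delta).
\end{aligned}$$

Using (18) and $\langle b,\Omega x\rangle=O(\delta)$, we also get

$$g(z,Wz)=\frac12\langle z,Az\rangle-\langle b,z\rangle+O(\delta)=F(x)+\langle Ax,\Omega x\rangle+O(\delta).$$

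Since $g\in\mathcal F$, moving from $(z,Wz)$ to $R(x,0)$ changes $g$ and $\nabla g$ by $O(\delta)$. This proves (6). □

### A.3 Proof of Lemma 4

*Proof.* Let $k(s)=1$ for $s\le1$ and $k(s)=2/s-1/s^2$ for $s>1$. Define $\Pi(y)=k(\|y\|)y$ and $q(y)=\max\{\|y\|-1,0\}^2$. The map $\Pi$ is continuously differentiable, with $\|\Pi(y)\|\le2$ and Jacobian $\|\Pi'(y)\|\le1$. Put

$$\hat f=f\circ\Pi+112q,\qquad\hat G(y,\xi)=\Pi'(y)^{\top}G(\Pi(y),\xi)+112\nabla q(y).$$

Only the convexity and smoothness of $\hat f$ need verification.

Let $s=\|y\|>1$, and let a direction $v$ have radial component $v_r$ and tangential part $v_t$. Then

$$q''(y)[v,v]=2v_r^2+2(1-1/s)\|v_t\|^2\le2\|v\|^2.$$

Since $|k'(s)|\le2(1-1/s)$ and $s|k''(s)|\le2$,

$$\|\Pi''(y)[v,v]\|\le3|k'(s)|\,\|v\|^2+s|k''(s)|\,v_r^2\le4q''(y)[v,v].$$

Suppose first that $f$ is twice continuously differentiable, with $\|\nabla f\|\le28$ on the ball of radius $2$. Off the unit sphere, the chain rule gives

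$$0\le\hat f''(y)[v,v]\le(13+448)\|v\|^2.$$

A line meets the sphere in at most two points, so $\hat f$ is convex and its gradient is $500$-Lipschitz. A general $f\in\mathcal F$ has $\|\nabla f\|\le27$ on that ball, and the claim follows by mollification. □

### A.4 Proof of Lemma 6

*Proof.* Let $y_1,\dots,y_N$ be the queries and let $y_d$ be the output. Consider a modified run in which, at the $t$-th query, the coordinates $j\ge t$ of $x_U(y_t)$ are set to zero. Since $A$ is tridiagonal, the $t$-th answer then involves only $u_1,\dots,u_t$. Hence $y_t$ is determined by $u_1,\dots,u_{t-1}$ and the internal randomness of the algorithm.

Given these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. Thus $\mathbb E\langle u_j,y_t\rangle^2\le4/(n-d)$. By Markov's inequality and a union bound over at most $3d^2$ pairs,

$$\mathrm{Prob}\big[\,|\langle u_j,y_t\rangle|>\delta/d\text{ for some }t\le d\text{ and }j\ge t\,\big]\le\frac{12d^4}{(n-d)\delta^2}\le\frac\delta{100}.$$

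Outside this event, the modified run equals the run with $\mathcal O_U$, and all its points are regular. Markov's inequality applied to the conditional probability given $U$ completes the proof. □
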